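# Delay-Tolerant Linear Laws for Solving Linear Equations in Clustered Multi-Agent Systems Need Long Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*— Splitting $Ax=b$, $A\in\mathbb R^{m\times n}$, by both rows and columns can reduce each agent's state to a few scalars. We ask whether this economy survives unknown bounded time-varying delays, which may reorder messages. It does not for linear time-invariant update laws in which each agent is stable on its own and the coefficients depend continuously on local data. If such a law solves every consistent equation under all these delays, the agents must transmit at least $\frac4{27}\min\{m,n\}$ scalar signals on average, each agent being weighted by its share of the entries of $A$. This holds for every graph and every block partition, with unlimited private memory and no requirement on the convergence rate. We also construct an exponentially convergent, aggregator-free law that tolerates all these delays. It attains the order of the bound when $m\le n$, no cluster holds more than $m$ columns, and rows are shared about evenly within clusters. Finally, we show that the consensus–conservation law of Rai, Mou and Anderson can be made to diverge for every $A\ne0$ whenever each cluster has at least two agents.**

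## I. Introduction

In consensus-based algorithms for linear equations [1], [2], an agent knows some complete rows of $Ax=b$ and exchanges an estimate of the entire solution. The messages are long, but such algorithms can be run asynchronously with transmission delays [3].

A second family partitions $A$ by columns as well, and combines consensus with conservation [4]. Two scalar states per agent can then be enough [5]. Rai, Mou and Anderson [6] removed the cluster aggregators of [4], at the cost of giving each agent an auxiliary state in $\mathbb R^m$. Their Remark 3.1 attributes this size to the missing aggregators, and their analysis assumes instantaneous communication. This raises a question about what long states buy. *Can agents that hold small blocks of $A$ exchange short messages and still converge under arbitrary bounded delays? If not, are the states of [6] long enough?*

The closest classical result is that of Chazan and Miranker [7]. It says that $x\leftarrow Bx+c$ converges to a unique fixed point under all chaotic schedules exactly when $\rho(|B|)<1$. Singular nonnegative iterations are treated in [8], and the general theory in [9]. These results test a given iteration. They do not exclude a better one with a few auxiliary variables per agent.

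Recent work does not settle the matter either. Sheaf diffusion allows short messages, and converges under a given delay bound if its step size is small enough [10]. The methods of [11] need no delay bound, but exchange full vectors. Scalar messages are obtained in [12] from a time-varying compression vector common to all agents. The lower bounds of [13] count total bits and do not involve delays. We know of no earlier lower bound on message dimension that is caused by delays.

For the linear laws defined in Section II, we prove the following.

1. Delay tolerance forces a weighted average of at least $\frac4{27}\min\{m,n\}$ transmitted scalars per agent, even if each agent holds one entry of $A$ and the graph is complete (Theorem 3.4).
2. Every connected clustered network has a delay-tolerant law that needs no tuning (Theorem 3.2). For balanced partitions with $m\le n$ and at most $m$ columns per cluster, the optimal average is $\Theta(m)$ (Corollary 3.5).
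3. If all clusters have at least two agents, the law of [6] diverges under suitable delays, for every $A\neq0$ and all gains (Theorem 3.6).

The variation of the delays is essential. On a grid, three scalars per agent suffice for all constant delays (Section IV).

*Notations:* We write $|\cdot|$ for the Euclidean norm, the size of a set or the length of a word. The spectral norm, spectral radius and pseudoinverse of $M$ are $\|M\|$, $\rho(M)$ and $M^\dagger$. A vertical stack is written $\mathrm{col}\{\cdot\}$. A matrix is *Hurwitz* if all its eigenvalues have negative real part. Multiplicities of eigenvalues are algebraic.

## II. Problem Formulation

We use the architecture of [6]. A set $\mathcal V$ of at least two agents is divided into clusters $\mathcal V_1,\dots,\mathcal V_p$ of sizes $p_1,\dots,p_p$. The global graph $\mathbb G$ and the local graphs $\mathbb G_i$ are undirected and connected. Agent $v$ has neighbors $\mathcal N_v$, of which $\mathcal N_v^l$ lie in its own cluster. Let $m,n\ge2$ and write

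$$A=[A^1\ \cdots\ A^p],\qquad A^i\in\mathbb R^{m\times n_i},\qquad b=\sum_{i=1}^p b^i .$$

The rows are partitioned among the agents of each cluster. Agent $v\in\mathcal V_i$ knows $A_v=E_vA^i$ and $b_v=E_vb^i$, where its selector matrix $E_v$ consists of $m_v$ rows of $I_m$. It maintains an estimate $x_v\in\mathbb R^{n_i}$, whose limit must satisfy two conditions.

- Local consensus: $x_v\to x_i^*$ for all $v\in\mathcal V_i$.
- Global conservation: $\sum_i(A^ix_i^*-b^i)=0$.

Without delays, both are achieved for every consistent equation by the law

$$\dot z_v=E_v^\top(A_vx_v-b_v)-\sum_{u\in\mathcal N_v}c_{vu}(z_v-z_u),\tag{1a}$$

$$\dot x_v=-A_v^\top E_v\dot z_v-k_x\sum_{u\in\mathcal N_v^l}(x_v-x_u),\tag{1b}$$

and all states converge [6, Theorem 3.4 and footnotes 4, 5]. Here $z_v\in\mathbb R^m$, and $k_x>0$ and $c_{vu}=c_{uv}>0$ are gains.

More generally, a *linear law* gives agent $v$ a state $s_v\in\mathbb R^{d_v}$ with

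$$\dot s_v(t)=F_{vv}s_v(t)+\sum_{u\in\mathcal N_v}F_{vu}s_u(t-\tau_{vu}(t))+G_vb_v,\qquad x_v=H_vs_v,\tag{2}$$

subject to two assumptions.

- **(A1)** $F_{vv},G_v,H_v$ are continuous functions of $A_v$, and $F_{vu}$ is a continuous function of $(A_v,A_u)$.
- **(A2)** $F_{vv}$ is Hurwitz. That is, an agent whose incoming messages are frozen forgets its initial state.

These functions and the dimensions $d_v$ may be designed with full knowledge of the graph and the partition. The *delays* $\tau_{vu}$ are arbitrary nonnegative, bounded, piecewise continuous functions. We do not require $t-\tau_{vu}(t)$ to be monotone.

A linear law is *delay tolerant* if its state converges, with local consensus and global conservation, for all data with $b\in\mathrm{Im}\,A$, all delays and all continuous initial histories.

The *message dimension* of agent $u$ is

$$\beta_u=\max_A\ \mathrm{rank}\ \mathrm{col}\{F_{vu}:v\in\mathcal N_u\}\le d_u .$$

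It counts the independent scalar signals that $u$ sends and ignores private memory. Agent $v\in\mathcal V_i$ holds the fraction $\mu_v=m_vn_i/(mn)$ of the entries of $A$. We seek the least value of $\sum_v\mu_v\beta_v$ over delay-tolerant laws. For equal blocks, this is the ordinary average.

## III. Main Results

We begin with a delay-tolerant law. Its principle is that a partial result always travels together with the vector from which it was computed.

In cluster $i$, fix a closed walk $\pi_0,\pi_1,\dots,\pi_\ell$ in $\mathbb G_i$ that visits every agent, with $\pi_0=\pi_\ell=o_i$. For a single agent take $\ell=1$. Let $\kappa_v$ be the number of occurrences of $v$ among $\pi_1,\dots,\pi_\ell$. Traverse the walk three times, and in each lap mark the first arrival at each agent.

For $j=1,\dots,3\ell$, agent $\pi_j$ stores a register $y_j=(\zeta_j,\xi_j)\in\mathbb R^m\times\mathbb R^{n_i}$; the cluster index is suppressed. Fix any $\gamma>0$. Let $\Phi_j$ be the identity at an unmarked arrival. At a marked arrival at $v$, let

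$$\Phi_j(\zeta,\xi)=\begin{cases}(\zeta,\ \xi+\gamma A_v^\top E_v\zeta)&\text{in lap 1},\\ (\zeta,\ \xi/(1+\gamma\|A_v\|^2))&\text{in lap 2},\\ (\zeta-E_v^\top(A_v\xi-b_v),\ \xi)&\text{in lap 3}.\end{cases}$$

Each agent also stores $z_v\in\mathbb R^m$. With $y_0=(z_{o_i},0)$, the update is

$$\dot y_j=-y_j+\Phi_j(y_{j-1}),\tag{3a}$$

$$\dot z_v=\sum_{u\in\mathcal N_v}(z_u-z_v)+\chi_v(\zeta_{3\ell}-z_v).\tag{3b}$$

Here $\chi_v=1$ for $v=o_i$ and $\chi_v=0$ otherwise. Every value read from another agent is delayed as in (2). The output $x_v$ is the $\xi$-part of $v$'s marked register in lap 3.

*Remark 3.1:* Agent $o_i$ is only the starting point of the walk, and need not be adjacent to the whole cluster. As in (1), only $z$ crosses cluster boundaries. Each cluster in effect applies a paracontraction to $z$, the mechanism behind the asynchronous methods of [3], [14]. The three laps assemble this map from blocks held by different agents.

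**Theorem 3.2:** *The update (3) is a delay-tolerant linear law with $d_v=m+3\kappa_v(m+n_i)$ for $v\in\mathcal V_i$. Its convergence is exponential, at a rate that may depend on the delay bound.*

*Proof:* We identify the equilibria, reduce the dynamics to a consensus system with contractions on some arcs, and prove that this system converges.

**Step 1.** Put $\eta_i=\gamma\prod_{v\in\mathcal V_i}(1+\gamma\|A_v\|^2)^{-1}$ and $R_i=I-\eta_iA^iA^{i\top}$. Since $\|A^i\|^2\le\sum_{v\in\mathcal V_i}\|A_v\|^2$, we have $0\prec R_i\preceq I$. The three laps compose to

$$(z,0)\mapsto(R_iz+b^i,\ \eta_iA^{i\top}z).$$

Assumption (A1) is clear. In a cluster with at least two agents, $F_{vv}$ is triangular with negative diagonal. In a singleton cluster, an eigenvalue $\lambda\neq-1$ of $F_{vv}$ makes $(\lambda+|\mathcal N_v|+1)(\lambda+1)^3$ an eigenvalue of $R_i$. This is impossible for $\mathrm{Re}\,\lambda\ge0$, so (A2) holds.

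After eliminating the registers, the equilibrium equations read

$$\sum_{u\in\mathcal N_v}(z_v-z_u)+\chi_v\eta_iA^iA^{i\top}z_v=\chi_vb^i,\qquad v\in\mathcal V_i.\tag{4}$$

Their matrix is symmetric positive semidefinite. Its kernel consists of the consensus vectors with common value in $\ker A^\top$. The right side is orthogonal to this kernel when $b\in\mathrm{Im}\,A$, so an equilibrium exists.

At any equilibrium, all outputs of cluster $i$ equal $x_i^*=\eta_iA^{i\top}z_{o_i}$. Summing (4) over $v$ gives global conservation. It remains to prove convergence. By subtracting an equilibrium, we may assume that all $b_v=0$.

**Step 2.** Define $N_j$ by $N_jz=\Phi_j\cdots\Phi_1(z,0)$. For the analysis only, put $\hat z_0=z_{o_i}$ and let $\hat z_j\in\mathbb R^m$ solve $\dot{\hat z}_j=-\hat z_j+\hat z_{j-1}$, with zero initial history and the delays of (3a).

The errors $y_j-N_j\hat z_j$ satisfy (3a), and the error with index $0$ vanishes. By induction on $j$, all errors decay exponentially. In particular, so does $\zeta_{3\ell}-R_i\hat z_{3\ell}$.

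Denote the vectors $z_v$ and $\hat z_j$, $j\geq1$, of all clusters by $q_\alpha$. They satisfy

$$\dot q_\alpha(t)=\sum_{\alpha'\to\alpha}\big(R_{\alpha\alpha'}q_{\alpha'}(t-\tau_{\alpha\alpha'}(t))-q_\alpha(t)\big)+f_\alpha(t)\tag{5}$$

on a strongly connected digraph, where $f$ decays exponentially. One arc for each cluster carries $R_i$, and all other arcs carry $I$. The splitting $\mathbb R^m=\mathrm{Im}\,A\oplus\ker A^\top$ is invariant, and every $R_i$ is the identity on the second summand.

**Step 3.** Let $\bar\tau$ bound the delays and fix $t_0<t$. Start a random walker at $\alpha$, with a clock running backward from $t$. It waits an exponential time whose rate is the current in-degree. It then moves to a uniformly chosen in-neighbor, sets its clock back by the current delay of that arc, and repeats. It stops as soon as its clock is at most $t_0$.

Iterating the variation-of-constants formula in (5) gives, for $f=0$,

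$$q_\alpha(t)=\mathbb E\,[R_{\rm path}\,q_{\alpha'}(\theta)].$$

Here $\alpha'$ and $\theta\in[t_0-\bar\tau,t_0]$ are the final node and time, and $R_{\rm path}$ is the product of the matrices on the arcs used. The forcing adds a term of norm at most $(t-t_0)\sup_{[t_0,t]}|f|$.

For each $\alpha$, fix a backward walk that uses all $p$ special arcs and ends at a common node $\alpha_0$. The equality $|R_iq|=|q|$ forces $A^{i\top}q=0$ and $R_iq=q$. Hence the products along these walks have norm at most some $\varrho<1$ on $\mathrm{Im}\,A$.

Let $\ell_0$ bound the lengths of the walks, put $h=\ell_0(1+\bar\tau)+1$, and take $t\in[t_0+h,t_0+h+\bar\tau]$. With probability at least some $\delta>0$, the walker follows its fixed walk with waits of at most $1$, and then stays at $\alpha_0$ until time $t_0$. This $\delta$ is independent of $\alpha$, $t_0$ and $t$.

Now compare the window $[t_0+h,t_0+h+\bar\tau]$ with $[t_0-\bar\tau,t_0]$. Up to the forcing term:

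- the largest norm of the $\mathrm{Im}\,A$-components shrinks by the factor $1-\delta(1-\varrho)$;
- the diameter of the set of $\ker A^\top$-components shrinks by the factor $1-\delta$, since each new value is an average of old ones with weight at least $\delta$ on that of $q_{\alpha_0}(t_0)$.

Both quantities therefore decay exponentially, and by (5) so does $\dot q$. All states converge exponentially, and their limit is an equilibrium. ■

We turn to necessity. Let $F=[F_{vu}]\in\mathbb R^{D\times D}$ be the matrix of (2) for one fixed $A$, and put

$$\Lambda=\mathrm{diag}\{F_{vv}\},\qquad T=I-\Lambda^{-1}F .$$

With all $b_v=0$, the vector $(Ts)_v$ is the rest point of agent $v$ when its neighbors are frozen at $s$. For $U\subseteq\mathcal V$, let $\nu_U$ be the multiplicity of the eigenvalue $1$ in the principal submatrix of $T$ belonging to $U$.

Call $F$ *admissible* if $\Lambda$ is Hurwitz, $e^{Ft}$ is bounded for $t\ge0$, and no delays give the unforced system (2) a solution with $\limsup_{t\to\infty}t^{-1}\log|s(t)|>0$. A delay-tolerant law has an admissible $F$ for every $A$.

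The next lemma assigns a set of agents to each dimension of $\ker F$, and charges every member of the set one transmitted scalar.

**Lemma 3.3:** *Let $F$ be admissible and $\nu=\dim\ker F$. There is a list $U_1,\dots,U_\nu$ of nonempty subsets of $\mathcal V$, possibly with repetitions, such that*

1. *$\nu_U=|\{j:U_j\subseteq U\}|$ for every $U\subseteq\mathcal V$;*
2. *each agent $u$ belongs to at most $\mathrm{rank}\ \mathrm{col}\{F_{vu}:v\in\mathcal N_u\}$ members of the list.*

The proof borrows three known devices: trace arguments based on Burnside's theorem [15], invariant norms for families of matrices [16], and an extreme-point argument from $M$-structure theory [17]. Burnside's theorem says that a unital algebra of operators on a finite-dimensional complex space with no nontrivial invariant subspace contains every operator.

*Proof:* We show that delays can realize arbitrary sums of certain matrix products. We then derive an invariant seminorm and use it to count fixed vectors.

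**Step 1.** Let $P_v$ be the coordinate projector of agent $v$. For a link $e=(v,u)$ with receiver $v$, put $F_e=P_vFP_u$. Choose $0=t_0<\dots<t_L$ such that the matrices $e^{\Lambda t_l}$ span the algebra $\mathbb R[\Lambda]$ of polynomials in $\Lambda$, and set $t_{L+1}=\infty$. For each *letter* $a=(e,l)$, define

$$T_a=\int_{t_l}^{t_{l+1}}e^{\Lambda\theta}d\theta\ F_e .$$

We have $\sum_{l'\ge l}T_{(e,l')}=-\Lambda^{-1}e^{\Lambda t_l}F_e$. Hence $\sum_aT_a=T$, and the matrices $T_{(e,l)}$ of one link span $\mathbb R[\Lambda]F_e$.

For a word $w=a_1\cdots a_N$, write $T_w=T_{a_1}\cdots T_{a_N}$. We claim that for every set $\Omega$ of words of a common length $N\ge1$,

$$\rho(M)\le1,\qquad\text{where }M=\sum_{w\in\Omega}T_w.\tag{6}$$

Assign to each letter $a$ an earlier instant, at which the network state was $\sigma_a$. Run the following *stage* of length $h>t_L$. When the time remaining in the stage lies in $[t_l,t_{l+1})$, link $e$ delivers its sender's state from the instant assigned to $(e,l)$. By variation of constants, the final state is linear in the starting state and the $\sigma_a$. Since $\Lambda$ is Hurwitz, this linear map tends to $\sum_aT_a\sigma_a$ as $h\to\infty$.

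Let $\sigma''$ be the current state and $\sigma'$ the state $h$ time units earlier. Put $\sigma_w=\sigma'$ for $w\in\Omega$, and $\sigma_w=\sigma''$ for the other words of length $N$. We have

$$\sum_{|w|=N}T_w\sigma_w=\sum_aT_a\Big(\sum_{|w'|=N-1}T_{w'}\sigma_{aw'}\Big).$$

Applied recursively, this identity gives a sequence of stages, independent of $h$, that produces the left side in the limit. Append one stage in which all letters read $\sigma''$.

The states at the ends of the last two stages form the new pair $(\sigma',\sigma'')$. They depend linearly on the old pair, through a matrix that tends to

$$\begin{bmatrix}M&T^N-M\\0&T\end{bmatrix}.$$

If $\rho(M)>1$, the former matrix has spectral radius above $1$ for some finite $h$. Repeating the stages periodically gives bounded delays, and the initial history can realize any initial pair. Some solution then grows exponentially, contrary to admissibility. This proves (6).

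**Step 2.** Take a maximal chain of subspaces of $\mathbb C^D$ that are invariant under $\Lambda$, all $P_v$ and all $F_e$. Call its successive quotients *factors*. In a basis adapted to the chain, all our matrices are block triangular, with one diagonal block for each factor.

Fix a factor $X$ with a Euclidean norm, and let all operators act on it. Its *support* is $\{v:P_vX\ne0\}$. We will use the following observation twice.

$(*)$ If every $F_e$ vanishes on $P_vX\neq0$, then $P_vX$ is invariant. Hence $P_vX=X$, and $T=0$ on $X$.

By (6), $|\sum_{w\in\Omega}\mathrm{tr}\,T_w|\le D$. Choosing $\Omega$ according to the signs of the real and imaginary parts gives

$$\sum_{|w|=N}|\mathrm{tr}\,T_w|\le4D\qquad(N\ge1).\tag{7}$$

Let $\mathcal I$ be the complex span of the $T_w$ with $|w|\ge1$. It contains each $F_e$ and is closed under left multiplication by $\Lambda$, $P_v$ and $F_e$. By Burnside's theorem, it is closed under left multiplication by every operator $Y$ on $X$.

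Thus $YT_a$ is a finite linear combination of products $T_{w'}$. By (7), $\sum_{|w|=N}|\mathrm{tr}(YT_aT_w)|$ is bounded in $N$. Letting $Y$ range over the matrix units and $a$ over the letters yields

$$\sup_N\sum_{|w|=N}\|T_w\|<\infty.\tag{8}$$

The seminorms $K^{-1}\sum_{N=1}^K\sum_{|w|=N}|T_ws|$ are therefore uniformly Lipschitz. A subsequence converges pointwise, as $K\to\infty$, to a seminorm $\|\cdot\|_*$. Shifting $N$ by one changes these averages by $O(1/K)$, so $\sum_a\|T_as\|_*=\|s\|_*$. By iteration,

$$\sum_{|w|=N}\|T_ws\|_*=\|s\|_*\qquad(N\ge1).\tag{9}$$

**Step 3.** Put $P_U=\sum_{v\in U}P_v$, and suppose that $s=P_UTs\neq0$ in $X$. Call a word *internal* if all its receivers lie in $U$. For each $N$, the vector $s$ is the sum of $T_ws$ over the internal words of length $N$. This has three consequences:

- $\|s\|_*\ge|s|>0$;
- the invariant subspace $\mathcal Is$ is nonzero, so $\mathcal Is=X$;
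- by (9) and the triangle inequality, $\|T_ws\|_*=0$ for every word that is not internal.

Let $X_0\ne X$ be the null space of the seminorm. For $s'\in X_0$, the invariant subspace $\mathcal Is'$ lies in $X_0$ by (9), and so is zero. Thus every $F_e$ vanishes on $X_0$.

If $v\notin U$, then $P_vX=P_v\mathcal Is$ is spanned by vectors $T_ws$ with $w$ not internal. It therefore lies in $X_0$. Since $T\ne0$ on $X$, observation $(*)$ gives $P_vX=0$. We have shown that *$P_UTP_U$ can have the eigenvalue $1$ on $X$ only if $U$ contains the support of $X$*. In that case $P_UTP_U=T$ on $X$.

Call $X$ *neutral* if $\mathcal K=\{s\in X:Ts=s\}$ is nonzero, and suppose that it is. By (8), the powers of $T$ are bounded on $X$. So the eigenvalue $1$ is non-defective, and the Cesàro means of the powers converge to a projector $\Pi$ onto $\mathcal K$. By (9), $\|\Pi s\|_*\le\|s\|_*$.

The first consequence above, with $U=\mathcal V$, shows that $\|\cdot\|_*$ is a norm on $\mathcal K$. Let $s$ be an extreme point of its unit ball. For every $N$,

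$$s=\sum_{|w|=N}\Pi T_ws,\qquad\sum_{|w|=N}\|\Pi T_ws\|_*\le1=\|s\|_* .$$

Extremality forces every $\Pi T_ws$ to be a multiple of $s$. Hence $\mathcal K=\Pi X=\Pi\mathcal Is=\mathbb Cs$. Thus $1$ is a simple eigenvalue of $T$ on each neutral factor.

Let the list consist of the supports of the neutral factors. Adding multiplicities over the factors proves statement 1. Since $F=\Lambda(I-T)$, the nullity of $F$ is one on neutral factors and zero on the others. The length of the list is therefore at least $\dim\ker F$ and at most the multiplicity of the eigenvalue $0$ of $F$. These numbers agree because $e^{Ft}$ is bounded.

Finally, $(*)$ shows that $(F-\Lambda)P_u$ is nonzero on every neutral factor whose support contains $u$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. This proves statement 2. ■

**Theorem 3.4:** *For every graph and every partition as in Section II, a delay-tolerant linear law satisfies*

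$$\sum_{v\in\mathcal V}\mu_v\beta_v\ \ge\ \frac4{27}\min\{m,n\}.$$

*Proof:* We find a singular matrix near which the small sets of Lemma 3.3 do not change. We then show that many sets must disappear when this matrix is perturbed, and count their members.

Let $k=\min\{m,n\}$ and $r=\lceil2k/3\rceil-1$, so that $1\le r<k$. Choose $k$ rows and $k$ columns. Consider only matrices $A$ that equal some $B\in\mathbb R^{k\times k}$ there and vanish elsewhere.

Let $g_v$ be the number of entries of $B$ held by $v$. Call $U$ *light* if $\sum_{v\in U}g_v<(r+1)^2$. By (A1) and (A2), $\nu_U(B)$ is upper semicontinuous and depends only on the entries $B|_U$ held by $U$.

**Step 1.** Let $\mathcal O$ be the nonempty open set of pairs $Y,Z\in\mathbb R^{k\times r}$ whose $r\times r$ minors are all nonzero. For light $U$, the map $(Y,Z)\mapsto(YZ^\top)|_U$ is a submersion on $\mathcal O$. To see this, we use the stress argument from matrix completion [18].

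If the differential were not onto, some nonzero matrix $S$ supported on the entries held by $U$ would satisfy $SZ=0$ and $S^\top Y=0$. Any $r$ rows of $Y$, or of $Z$, are independent. So every nonzero row and every nonzero column of $S$ has at least $r+1$ nonzero entries. Then $S$ has at least $(r+1)^2$ nonzero entries, contrary to lightness.

Choose $(Y_0,Z_0)\in\mathcal O$ minimizing the nonnegative integer $\sum_{U\subseteq\mathcal V}\nu_U(YZ^\top)$, and put $B_0=Y_0Z_0^\top$. By semicontinuity and minimality, each $\nu_U(YZ^\top)$ is constant near $(Y_0,Z_0)$. A submersion is an open map, so

$$\nu_U(B)=\nu_U(B_0)\quad\text{for all light }U\text{ and all }B\text{ near }B_0,$$

including those of full rank. Subsets of light sets are light. By statement 1 of Lemma 3.3 and induction on $|U|$, each light set occurs equally often in the lists for $B$ and for $B_0$.

**Step 2.** The matrix $B_\varepsilon=B_0+\varepsilon I$ is nonsingular for small $\varepsilon>0$. Place $c\in\mathbb R^k$ in the chosen rows of $b^1$, and set all other right-hand data to zero. Without delays, the law reads $\dot s=F_\varepsilon s+G_\varepsilon c$.

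Its solutions converge, so $-F_\varepsilon^\dagger G_\varepsilon c$ is an equilibrium. The outputs of this constant solution must solve the equation. Reading them in the chosen columns gives

$$B_\varepsilon^{-1}=-H_\varepsilon F_\varepsilon^\dagger G_\varepsilon,$$

where $H_\varepsilon$ and $G_\varepsilon$ stay bounded as $\varepsilon\to0$ by (A1).

Since $B_0$ has rank $r$, exactly $k-r$ singular values of $B_\varepsilon^{-1}$ tend to infinity. Hence at least $k-r$ *nonzero* singular values of $F_\varepsilon$ tend to zero. As $F_\varepsilon\to F_0$, it follows for small $\varepsilon$ that

$$\dim\ker F_0\ge\dim\ker F_\varepsilon+k-r .$$

**Step 3.** The list for $B_0$ is thus longer than the list for $B_\varepsilon$ by at least $k-r$, while both contain equally many light sets. So at least $k-r$ members of the list for $B_0$ are not light. By statement 2 of Lemma 3.3,

$$\sum_vg_v\beta_v\ge\sum_j\sum_{v\in U_j}g_v\ge(k-r)(r+1)^2\ge\frac4{27}k^3 .$$

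Average this inequality over all choices of the $k$ rows and $k$ columns. The mean of $g_v$ is $\mu_vk^2$, and the theorem follows. ■

The proof uses only matrices in an arbitrarily small neighborhood of $0$ if $\mathcal O$ is restricted to a small ball. A known bound on $\|A\|$ therefore does not help. The proof also allows extra nodes of any size that obey (2), (A1) and (A2) but hold no data, such as aggregators. These have weight zero, so they cannot take the burden from the agents.

**Corollary 3.5:** *Suppose that $n_i\le m\le n$ and $m_v\le2m/p_i$ for all $i$ and all $v\in\mathcal V_i$. Then the minima of $\sum_v\mu_v\beta_v$ and of $\sum_v\mu_vd_v$ over delay-tolerant linear laws both lie between $4m/27$ and $25m$.*

*Proof:* The lower bound is Theorem 3.4. For the upper bound, use in (3) a depth-first traversal of a spanning tree of each cluster. Then $\sum_{v\in\mathcal V_i}\kappa_v\le2p_i$, and so $\sum_v\mu_v\kappa_v\le4$. Theorem 3.2 gives $d_v\le m+6m\kappa_v$. ■

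When $n_i\le m\le n$, the states of (1) thus have the right order of size. Nevertheless, that law fails in the strongest sense.

**Theorem 3.6:** *Suppose that every cluster has at least two agents, $A\neq0$ and $b\in\mathrm{Im}\,A$. For all positive gains, there are bounded delays on the neighbors' states in (1), and an initial history, for which the estimates $x_v$ do not all remain bounded.*

*Proof:* Subtract an equilibrium, so that all $b_v=0$. With $s_v=(x_v,z_v)$ and $c_v=\sum_uc_{vu}$,

$$-F_{vv}=\begin{bmatrix}A_v^\top A_v+k_x|\mathcal N_v^l|I&-A_v^\top E_v\\-E_v^\top A_v&I\end{bmatrix}\begin{bmatrix}I&0\\0&c_vI\end{bmatrix}.$$

Both factors are positive definite, so $\Lambda$ is Hurwitz. Also, $e^{Ft}$ is bounded by the convergence result of [6].

A vector in $\ker F$ has local consensus on some $x\in\ker A$. Each such $x$ occurs, and determines $z$ up to a common shift. Thus $\dim\ker F=m+n-\mathrm{rank}\,A$.

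Now freeze the neighbors of $v$. At rest, (1b) makes $x_v$ the average of its local neighbors' estimates. By (1a), $z_v$ is a weighted average of the neighboring $z_u$, plus $E_v^\top A_vx_v/c_v$. Hence $T$ is block triangular with diagonal blocks $W_i\otimes I_{n_i}$ and $W\otimes I_m$, where $W_i$ and $W$ are irreducible stochastic matrices. Therefore

$$\nu_{\mathcal V}=m+n>\dim\ker F .$$

By Lemma 3.3, $F$ is not admissible, so some delays produce an exponentially growing solution. If all $x_v$ were bounded, (1a) would be a delayed consensus system with bounded input, and $z$ would grow at most linearly. ■

## IV. An Example

We compare constant and time-varying delays analytically on one network. Let $m=n$ and give each of $n^2$ agents a single entry $a_v$ of $A$. Arrange the agents in a grid whose columns are the clusters.

For time-varying delays, every delay-tolerant linear law needs at least $4n/27$ transmitted scalars per agent on average. Walking down and up each column gives $\kappa_v\le2$, so (3) succeeds with at most $7n+6$ states per agent. The law (1) uses $n+1$ states and can diverge.

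For constant delays of any size, three scalars suffice, by the standard passivity argument (see [19]). Give agent $v$ the estimate $x_v$ and a scalar $f_{vu}$ for each of its at most two row neighbors. Let it follow the negative gradient, with respect to its own variables, of

$$\Psi=\tfrac12\sum_v\Big(a_vx_v-b_v-\sum_uf_{vu}\Big)^2+\tfrac12\sum_{\text{row edges}}(f_{vu}+f_{uv})^2+\tfrac12\sum_{\text{column edges}}(x_v-x_u)^2 .$$

For a consistent equation, the equilibria are the zeros of $\Psi$, and these satisfy local consensus and global conservation. Relative to an equilibrium, the delayed flow has the form

$$\dot s_v=-K_vs_v-\sum_{u\in\mathcal N_v}C_{vu}^\top\Delta_{vu},\qquad\Delta_{vu}=C_{vu}s_v(t)-C_{uv}s_u(t-\tau_{vu}),$$

where $K_v\succeq0$ and each $C_{vu}$ selects one coordinate up to sign. For constant delays, with sums over directed links,

$$\frac d{dt}\Big[\sum_v|s_v|^2+\sum_{(v,u)}\int_{t-\tau_{vu}}^t|C_{uv}s_u|^2d\theta\Big]=-2\sum_vs_v^\top K_vs_v-\sum_{(v,u)}\Delta_{vu}^2 .$$

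Hence $s$ is bounded and $\dot s$ is square integrable. A solution of a linear retarded equation with constant coefficients and delays is a finite sum of characteristic modes with nonnegative real part, plus an exponentially decaying remainder [20]. Only a constant mode is compatible with these two properties, so $s$ converges exponentially.

On the same network, allowing the delays to vary therefore raises the required average message dimension from at most $3$ to $\Theta(n)$.

## V. Conclusions

For linear time-invariant laws satisfying (A1) and (A2), no block partition or communication graph brings the weighted average message dimension below $\frac4{27}\min\{m,n\}$ if all bounded delays must be tolerated. Under the conditions of Corollary 3.5, an aggregator-free law attains this order.

The lower bound does not cover nonlinear or time-varying protocols, such as those using time stamps. Its proof, like that of Theorem 3.6, uses delays that deliver old values out of order. The case of order-preserving delays, the sharp constant, and the optimum for $m\gg n$ remain open.
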